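\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{On the Optimal Network-Wide Gain of Memory-Assisted Source Coding in Erd\H{o}s--R\'enyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A router that shares a memorized context with a server can receive its packets compressed by an extra factor $g>1$. For one source and randomly placed memories in a connected Erd\H{o}s--R\'enyi graph on $N$ nodes, a network-wide gain is known to appear at about $N^{1/g}$ memories. We ask what the \emph{best} placement of $M$ memories achieves. We allow any number $K$ of randomly located sources, with uniform demand and with every memory serving every source, and any mean degree between $c\ln N$ ($c>1$) and $N^{o(1)}$. We determine the minimum average flow to within $O(1)$ hops for all $K$ and $M$. When $N/M$ exceeds every fixed power of the mean degree, we determine it to within $o(1)$ hops. Explicit placements attain these values. On the polynomial scale the threshold is $\min\{K,N^{1/g}\}$, so it disappears for a single source. Random placement turns out to be within $O(1)$ hops of the \emph{worst} placement. Under the same condition on $N/M$, we also find its flow and the shape of its threshold up to $o(1)$.
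\end{abstract}

\section{Introduction}
\label{sec:intro}
Packets emitted by one server have much in common, but a universal code applied to one short packet can exploit little of it. A router that has seen earlier traffic from the server can decode a shorter description. Only some routers can be equipped in this way, so one would like to know how a saving on single links adds up over a network.

Sardari, Beirami and Fekri~\cite{SBF11} studied this problem for one source and $M$ uniformly placed memories in an Erd\H{o}s--R\'enyi (ER) graph of mean degree $c\ln N$. Their theorem states that, for a link gain $g$, the network-wide gain tends to $1$ when $M\le N^{1/g-\epsilon}$ and is asymptotically $g/(1-g\log_N(M/N))$ when $M\ge N^{1/g+\epsilon}$. They left multiple sources open. In~\cite{SBF12} they treated all-pairs traffic on power-law graphs, with memories at high-degree nodes. The journal version~\cite{BSF16}, the most complete account we know of, keeps the threshold $N^{1/g}$ and regards placement on ER graphs as trivial by symmetry. Placement indeed matters little for the $k$-median problem on certain random metrics~\cite{BEMR}, whereas cache location on general graphs is intractable~\cite{KRS}. Three questions remain. Is the threshold a limit of the network, or only of random placement? What is the best gain when several sources share the memories? What happens at the threshold itself?

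This paper answers them for ER graphs of mean degree between $c\ln N$ and $N^{o(1)}$, with $K$ randomly located sources and uniform demand. Theorem~\ref{thm:coarse} gives the flow of the best, the worst and a random placement up to $O(1)$ hops. It contains the theorem of~\cite{SBF11}, and it shows that \emph{every} placement asymptotically achieves the gain stated there. The best placement can do much better: with one source and $N^\alpha$ memories its gain tends to $1/(1-\alpha(1-1/g))$, which exceeds $1$ for every $\alpha>0$. Since typical routes have only $O(\ln N/\ln\ln N)$ hops, a constant number of hops still matters. Theorem~\ref{thm:fine} reduces the error to $o(1)$ for the best and the random placement, provided $N/M$ exceeds every fixed power of the mean degree.

Our tools have precedents. Breadth-first exposure is the standard approach to distances in random graphs~\cite{CL}, and the law of a typical distance is known~\cite{BGHJ,KS}. Pra\l at and Wormald~\cite{PW} estimated the neighborhoods of all vertex sets at once for mean degree at least $\ln^3N$. Lemma~\ref{lem:volume} is a degree-weighted version of their estimate that holds down to $c\ln N$ and up to saturation. We also use a classical inequality on couplings with given marginals~\cite{CSS}.

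Sec.~\ref{sec:coding} recalls the coding scheme and Sec.~\ref{sec:problem} states the placement problem. Secs.~\ref{sec:coarse} and~\ref{sec:fine} prove the two theorems, and Sec.~\ref{sec:numerical} gives an example.

\section{Memory-Assisted Source Coding with Several Sources}
\label{sec:coding}
Suppose that a source $s$ and a router $\mu$ have both stored earlier output of $s$. They can use it as side information, which shortens the expected codeword of a new packet by a factor $g$ compared with universal coding without memory~\cite{SBF11}. The client has no such context, so $\mu$ decodes the packet and forwards it at the ordinary rate. In {\sf bit$\times$hop} units, a hop before $\mu$ costs $\gamma=1/g$ and a hop after $\mu$ costs $1$.

As in~\cite{SBF11}, we treat $g>1$ as a given constant and assume that memorization is complete. As in~\cite{SBF12}, each memory offers this gain to every source.

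\section{Memory Placement Problem in Networks}
\label{sec:problem}
Consider a connected graph with node set $V$, $|V|=N$, and hop distance $d$. Let $\cS$ be a set of $K$ sources, each of which sends one unit to every node. A \emph{placement} is a set $\cM$ of $M$ nodes, where $1\le K\le N$ and $1\le M<N$.

A \emph{route} from $s$ to $v$ is specified by a node $u\in\cM\cup\{s\}$. Its \emph{depth} is $d(s,u)$ and its \emph{cost} is $\gamma d(s,u)+d(u,v)$. The choice $u=s$ is the direct route. The effective distance, the average flow and the network-wide gain are
\[
\hat d(s,v)=\min_{u\in\cM\cup\{s\}}\{\gamma d(s,u)+d(u,v)\},\qquad
\cF(\cM)=\E_{s,v}\,\hat d(s,v),\qquad
\cG(\cM)=\frac{\E_{s,v}\,d(s,v)}{\cF(\cM)}.
\]
Subscripts denote averaging over uniform $s\in\cS$ and $v\in V$. We write $\cF^*=\min_\cM\cF(\cM)$ and $\cG^*=\max_\cM\cG(\cM)$, where $\cM$ may depend on the graph and on the sources. For real $r$, let $B_r(A)=\{v:d(A,v)\le r\}$.

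The following observation shows why memories close to a source are efficient.

\begin{lemma}
\label{lem:cluster}
For every nonempty $A\subseteq V$,
\begin{equation}
\label{eq:split}
\min_{u\in A}\{\gamma d(s,u)+d(u,v)\}\ \ge\ \gamma d(s,v)+(1-\gamma)d(A,v).
\end{equation}
Equality holds for all $v$ if $B_\rho(s)\subseteq A\subseteq B_{\rho+1}(s)$ for an integer $\rho\ge0$.
\end{lemma}
\begin{IEEEproof}
The triangle inequality gives~\eqref{eq:split}, with equality when a point of $A$ nearest to $v$ lies on a shortest $s$--$v$ path. This is clear if $v\in A$. Otherwise $d(A,v)$ equals $d(s,v)-\rho-1$ or $d(s,v)-\rho$. In the first case any nearest point works. In the second, take the node at depth $\rho$ on a shortest path.
\end{IEEEproof}

\begin{definition}
For an integer $0\le T\le M$, the placement $\cM_T$ is built as follows. Give the sources, according to their indices, sizes $m_s\in\{1+\lfloor T/K\rfloor,1+\lceil T/K\rceil\}$ with $\sum_s(m_s-1)=T$. The \emph{cluster} $\cC_s$ consists of the $m_s$ nodes nearest to $s$. Put memories on $\bigcup_s(\cC_s\setminus\{s\})$, and put the remaining memories on the unoccupied nodes of highest degree. Ties are broken by a fixed order of $V$.
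\end{definition}

Every cluster satisfies the equality condition of Lemma~\ref{lem:cluster}.

\section{Gain of Optimal Memory Deployment}
\label{sec:coarse}
\begin{definition}
The ER graph $G(N,p)$ contains each possible edge independently with probability $p$. We write $\Delta=Np$ and assume throughout that $c\ln N\le\Delta\le N^{o(1)}$ for a constant $c>1$. The sources are $K$ distinct uniformly random nodes, independent of the graph. A \emph{random placement} is a uniform $M$-subset of $V$, independent of both.
\end{definition}

Limits are taken as $N\to\infty$, and w.h.p.\ means with probability tending to $1$. The letter $C$ and the constants in $O(\cdot)$ depend only on $c$ and $g$. Put
\[
L=\log_\Delta N,\quad R=\log_\Delta\frac NM,\quad k=\log_\Delta\Big(1+\frac MK\Big),\qquad
\sigma=L-(1-\gamma)k,\quad \tau=\gamma L+R .
\]
Note that $L\to\infty$ and $\sigma,\tau\ge\gamma L$.

\begin{theorem}
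\label{thm:coarse}
For all $K$ and $M$, the following hold w.h.p.
\begin{itemize}
\item[(a)] Every placement satisfies $\min\{\sigma,\tau\}-O(1)\le\cF(\cM)\le\min\{L,\tau\}+O(1)$.
\item[(b)] Up to $O(1)$, the placement $\cM_M$ attains the lower bound and a random placement attains the upper bound.
\end{itemize}
In particular, if $\log_NM\to\alpha$ and $\log_NK\to\kappa$, then in probability
\begin{equation}
\label{eq:gain}
\cG^*\to\frac1{1-\max\{0,\ \alpha-\frac1g,\ (1-\frac1g)(\alpha-\kappa)\}},\qquad
\cG(\mathrm{random})\to\frac1{1-\max\{0,\ \alpha-\frac1g\}} .
\end{equation}
\end{theorem}
\begin{IEEEproof}[Sketch of the proof]
A packet can be decoded at the edge of its source's cluster, at cost about $\sigma$, or at the memory nearest to its destination, at cost about $\tau$. Counting the pairs that one memory can serve shows that no other choice does better. The full proof occupies the rest of this section.
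\end{IEEEproof}

Define the \emph{weight} $w(u)=\deg(u)/\Delta$, and let $w(A)=\sum_{u\in A}w(u)$. Call $u$ \emph{regular} if $|w(u)-1|\le\Delta^{-1/4}$. Let $h(x)=x\ln x-x+1$. By Chernoff's bounds, $w(u)$ deviates beyond a fixed $x\ne1$ with probability at most $e^{-(1-o(1))\Delta h(x)}$, and $u$ is irregular with probability at most $2e^{-\sqrt\Delta/4}$. Since $h(0+)=1>1/c$, w.h.p.:
\begin{enumerate}
\item all weights lie in $[c_1,c_2]$, for constants $0<c_1<1$ and $c_2\ge3$;
\item at most $Ne^{-\Delta^{1/3}}$ nodes are irregular.
\end{enumerate}
The next lemma says that the weight of a set determines the sizes of all its neighborhoods. Let $\phi(x)=1-e^{-x}$.

\begin{lemma}
\label{lem:volume}
W.h.p.\ the diameter is at most $L+5$ and, uniformly over all nonempty $A\subseteq V$ and all integers $r\ge1$,
\begin{equation}
\label{eq:volume}
|B_r(A)|=(1+o(1))\,N\phi\big(w(A)\Delta^r/N\big).
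\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix a small $\epsilon>0$. It suffices to obtain relative error $O(\epsilon)$. Let $n=|A|$ and $x=n\Delta^r/N$, let $n_i$ be the number of nodes at distance $i$ from $A$, and put $y_i=n_i/(n\Delta^i)$.

\emph{First layer.} Test the pairs meeting $A$ one by one. Call an edge wasted if both of its ends are in $A$ or were already discovered. Stop if more than $c_2n\Delta$ nodes are discovered, which does not happen under property~1. At most $Cn^2\Delta$ tests can produce a wasted edge. With $y=n\Delta/N$, the probability of at least $\epsilon n\Delta$ wasted edges is therefore at most
\[
(eCy/\epsilon)^{\epsilon n\Delta}\le y^{\epsilon n\Delta/2}\qquad\text{for } y\le\eta:=\min\{\epsilon,(\epsilon/eC)^2\}.
\]
There are at most $(e\Delta/y)^n$ sets of size $n$, and $\sum_{n\ge1}(e\Delta\eta^{\epsilon\Delta/2-1})^n=o(1)$. A wasted edge adds at most $2$ to the degree sum of $A$, and any other edge adds $1$ to both this sum and $n_1$. Hence w.h.p.\ $|y_1-w(A)/n|\le2\epsilon$ for all $A$ with $y\le\eta$.

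\emph{Later layers.} Given the first $i$ layers, $n_{i+1}$ is binomial with mean $\nu_i=(N-|B_i(A)|)(1-(1-p)^{n_i})$. By Bernstein's inequality,
\[
|n_{i+1}-\nu_i|\le C\big(\sqrt{\nu_in\Delta}+n\Delta\big)
\]
fails with probability at most $2e^{-4n\Delta}\le2N^{-4n}$. So w.h.p.\ it holds for all $A$ and all $i\ge1$. From $\nu_i\le\Delta n_i$ we get $y_{i+1}\le y_i+C(\sqrt{y_i}\,\Delta^{-i/2}+\Delta^{-i})$, and so $y_i\le y_1+O(\Delta^{-1/2})$. From $\nu_i\ge\Delta n_i(1-|B_i(A)|/N-pn_i)$ we then get $y_{i+1}\ge y_i-O(\Delta^{-i/2}+n\Delta^{i+1}/N)$. Thus $y_r=y_1+O(\Delta^{-1/2}+x)$. The inner layers hold $O(n\Delta^{r-1})$ nodes, so the claim follows for $x\le\eta$.

\emph{Saturation.} W.h.p.\ every $U\subseteq V$ satisfies
\begin{equation}
\label{eq:onestep}
|B_1(U)|=N\phi(p|U|)+o(N).
\end{equation}
For the $e^{o(N)}$ sets of size at most $N/\sqrt\Delta$ this follows from Hoeffding's inequality, and for larger sets from monotonicity. Apply~\eqref{eq:onestep} to $U=B_{r-1}(A)$. If $\eta<x\le\eta\Delta$, then $|U|=(1+O(\epsilon))w(A)\Delta^{r-1}$, by the previous step when $r\ge2$ and by properties~1 and~2 when $r=1$. This gives the claim. If $x>\eta\Delta$, then either $n>\eta N$ or $U$ contains a neighborhood of $A$ covered by the case just treated. So $p|U|\to\infty$, and both sides of~\eqref{eq:volume} are $(1+o(1))N$.

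\emph{Diameter.} Let $r=\lceil L/2\rceil+1$. By~\eqref{eq:volume}, w.h.p.\ every sphere of radius $r$ has at least $2\sqrt N$ nodes. Expose $B_r(u)$ and $B_r(v)$. If they are disjoint and their spheres are that large, the pairs between the spheres are untested, and they contain no edge with probability at most $e^{-4\Delta}\le N^{-4}$. So w.h.p.\ the diameter is at most $2r+1\le L+5$.
\end{IEEEproof}

From now on we condition on a graph with these properties. We need several consequences. First,
\begin{equation}
\label{eq:ball}
|B_r(A)|\le C|A|\Delta^r\qquad\text{for all real } r.
\end{equation}
Next, let $r_0=\lceil\log_\Delta(N/|A|)\rceil+1$, so that $|B_{r_0}(A)|>N/2$. The $i$-neighborhood of $\{v:d(A,v)>r_0+i\}$ misses $B_{r_0}(A)$. Applying~\eqref{eq:volume} to it gives
\begin{equation}
\label{eq:tail}
\Pb_v[d(A,v)>r_0+i]\le C\Delta^{-i}\qquad(i\ge1).
\end{equation}
Let $\xi$ be one exponential variable of mean $1$, and for all $m>0$ define
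\begin{equation}
\label{eq:J}
J_m=\min\{j\in\mathbb Z_{\ge0}:m\Delta^j\ge N\xi\},\qquad\text{so that}\quad\Pb[J_m>j]=e^{-m\Delta^j/N}.
\end{equation}
Using~\eqref{eq:volume} for $1\le r\le r_0$ and~\eqref{eq:tail} beyond, we obtain
\begin{equation}
\label{eq:law}
\sum_{r\ge0}\big|\Pb_v[d(A,v)>r]-\Pb[J_{w(A)}>r]\big|=o(1)+O(|A|/N).
\end{equation}
In particular,
\begin{equation}
\label{eq:mean}
\E_v\,d(A,v)=\log_\Delta(N/|A|)+O(1).
\end{equation}

To bound the gain from above, we count the pairs that have a cheap route.

\begin{lemma}
\label{lem:count}
W.h.p., for all placements and all real $t,x,y$, the fraction of pairs $(s,v)$ that have a route through a memory with cost at most $t$ and depth in $(x,y]$ is at most
\begin{equation}
\label{eq:count}
C\Delta^{t-\tau+(1-\gamma)(y-L)}+C\Delta^{t-\sigma+1-\gamma(x-k)} .
\end{equation}
For a random placement, the first term alone bounds the expected fraction, with all depths up to $y$ allowed.
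\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:ball}, Chernoff's bound for hypergeometric variables and $\Delta\ge\ln N$, w.h.p.\ $|B_j(u)\cap\cS|\le C(K\Delta^j/N+\Delta)$ for all $u$ and $j$. At depth $j$, a memory reaches at most $C\Delta^{t-\gamma j}$ destinations at cost at most $t$. The fraction is thus at most
\[
\frac{CM}{KN}\sum_{x<j\le y}\Big(\frac{K\Delta^j}N+\Delta\Big)\Delta^{t-\gamma j}.
\]
Summing the two geometric series and using $M/K\le\Delta^k$ gives~\eqref{eq:count}. A uniformly random memory has on average at most $CK\Delta^j/N$ sources within distance $j$, which removes the second series.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:coarse}(a)]
A route of depth at most $k$ and cost at most $t$ forces $d(s,v)\le t+(1-\gamma)k$. By~\eqref{eq:ball}, such routes serve a fraction at most $C\Delta^{t-\sigma}$ of the pairs. Lemma~\ref{lem:count} with $x=k$ and $y=L+5$ covers all other routes. With $t^*=\min\{\sigma,\tau\}$, we get $\Pb_{s,v}[\hat d\le t]\le C\Delta^{t-t^*+5}$. Therefore
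\[
\cF(\cM)\ge\int_0^{t^*-5}\Pb_{s,v}[\hat d>t]\,dt=t^*-5-o(1).
\]
For the upper bound, let $\bar X(s,v)$ be the least cost of a route through a memory, so that $\hat d=\min\{d(s,v),\bar X\}$. The memory nearest to $v$ gives
\begin{equation}
\label{eq:nearest}
\bar X(s,v)\le\gamma(L+5)+d(\cM,v).
\end{equation}
By~\eqref{eq:mean}, $\E_v\bar X\le\tau+O(1)$ and $\E_v\,d(s,v)=L+O(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:coarse}(b)]
Every cluster of $\cM_M$ has at least $\Delta^k/2$ nodes. Lemma~\ref{lem:cluster} and~\eqref{eq:mean} give $\cF(\cM_M)\le\gamma L+(1-\gamma)(L-k)+O(1)=\sigma+O(1)$, and part~(a) gives $\cF(\cM_M)\le\tau+O(1)$. For a random placement, Lemma~\ref{lem:count} and~\eqref{eq:ball} give
\begin{equation}
\label{eq:randlow}
\E\,\Pb_{s,v}[\hat d\le t]\le C\Delta^{t-L}+C\Delta^{t-\tau+5}.
\end{equation}
The integral of this bound over $t\le\min\{L,\tau\}-5$ is $o(1)$, so Markov's inequality proves the claim. Finally, \eqref{eq:gain} follows from $\E_{s,v}\,d(s,v)=L+O(1)$.
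\end{IEEEproof}

By~\eqref{eq:gain}, the best gain exceeds $1$ in the limit exactly when $\alpha>\min\{\kappa,1/g\}$. Random placement is optimal to first order exactly when $\alpha\le\kappa$ or $\alpha+(g-1)\kappa\ge1$. Note also that $\cM_M$ does not depend on $g$.

\section{Network Flow up to a Vanishing Error}
\label{sec:fine}
In this section we assume $R\to\infty$, which holds for example if $M\le N^{1-\epsilon}$. The answer involves two quantities, both built from~\eqref{eq:J}.

The first describes routes through a cluster. For real $x\ge1$, round $x$ to a random integer $m\in\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$, independently of $\xi$, and put
\[
Y_x=\gamma J_1+(1-\gamma)J_m .
\]
The second describes routes through distant memories. Let $\lambda\in[1,e]$ solve $h(\lambda)=\ln(N/M)/\Delta$, and put
\[
H_w(t)=\frac wN\,\E\,\Delta^{\lfloor t-\gamma J_w\rfloor},\qquad
Q_T(t)=\exp\big(-TH_1(t)-(M-T)H_\lambda(t)\big).
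\]
They combine into the deterministic function
\[
\Phi(T)=\int_0^\infty\Pb[Y_{1+T/K}>t]\,Q_T(t)\,dt,\qquad T=0,1,\dots,M .
\]

\begin{theorem}
\label{thm:fine}
Suppose that $\log_\Delta(N/M)\to\infty$. For every $K$, the following hold w.h.p.
\begin{itemize}
\item[(a)] A random placement has $\cF=\int_0^\infty\Pb[J_1>t]\,Q_M(t)\,dt+o(1)$. With $\beta=\E\,\Delta^{-\lfloor\gamma J_1\rfloor}$, the fraction of pairs that benefit from it is
\begin{equation}
\label{eq:window}
\Pb_{s,v}[\hat d(s,v)<d(s,v)]=1-\E\exp\big(-M\beta\Delta^{J_1-1}/N\big)+o(1).
\end{equation}
\item[(b)] $\cF^*=\min_T\Phi(T)+o(1)$, and one of the placements $\cM_T$ attains this value up to $o(1)$. For a single source one may take $T=M$, and
\begin{equation}
\label{eq:single}
\cF^*=\sum_{j\ge0}\Big[\frac1g\,e^{-\Delta^j/N}+\Big(1-\frac1g\Big)e^{-(M+1)\Delta^j/N}\Big]+o(1).
\end{equation}
\end{itemize}
\end{theorem}
\begin{IEEEproof}[Sketch of the proof]
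Only routes of depth at most $k+O(1)$ or at least $L-O(1)$ matter. For the deep routes, a placement acts only through the degrees of its nodes (Lemma~\ref{lem:far}). For the shallow routes, equal clusters are optimal (Lemma~\ref{lem:near}). Nodes close to a source almost never have high degree, so the budget must be split between the two uses, and $T$ records the split. The full proof follows.
\end{IEEEproof}

We begin with elementary estimates. Differentiating $\E J_m=\sum_je^{-m\Delta^j/N}$ with respect to $\ln m$ gives
\begin{equation}
\label{eq:cont}
\E|J_m-J_{m'}|\le C|\ln(m/m')| .
\end{equation}
For $w\le w'$, concavity of $\phi$ gives $\Pb[J_w\le j]\le\Pb[J_{w'}\le j]\le(w'/w)\Pb[J_w\le j]$. Summation by parts then yields
\begin{equation}
\label{eq:Hmono}
H_w(t)\le H_{w'}(t)\le(w'/w)^2H_w(t).
\end{equation}
For $w\in[c_1,c_2]$, the bounds $\Pb[J_w\le\lceil L\rceil]\ge\phi(c_1)$ and $\Pb[J_w=j]\le w\Delta^j/N$ give
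\begin{equation}
\label{eq:Hsize}
C^{-1}\Delta^{t-\tau-2}\le MH_w(t)\le C\Delta^{t-\tau}.
\end{equation}
Let $I=[\tau-10,\tau+10]$. Call a function \emph{negligible} on a range if both its supremum and its integral there are $o(1)$. By~\eqref{eq:Hsize}, \eqref{eq:nearest} and~\eqref{eq:tail}, for all $T$, $s$ and $\cM$,
\begin{equation}
\label{eq:outside}
1-Q_T\ \text{is negligible to the left of } I;\qquad Q_T\ \text{and}\ \Pb_v[\bar X>t]\ \text{are negligible to the right of } I.
\end{equation}

The next lemma explains the role of $\lambda$.

\begin{lemma}
\label{lem:top}
W.h.p.\ the $M$ largest weights are at least $\lambda-o(1)$, and only $o(M)$ weights exceed $\lambda+o(1)$.
\end{lemma}
\begin{IEEEproof}
Fix $\epsilon>0$. By convexity, $h(x+\epsilon)-h(x)\ge h(1+\epsilon)>0$ for $x\ge1$. The expected number of weights above $\lambda+\epsilon$ is thus at most $Ne^{-\Delta h(\lambda+\epsilon)}=o(M)$.

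If $\lambda\le1+\epsilon$, the regular nodes supply $M$ weights above $\lambda-2\epsilon$. Otherwise let $n=\lceil(\lambda-\epsilon)\Delta\rceil$ and $q=\Pb[\deg(u)\ge n]$. Stirling's formula gives $q\ge e^{-\Delta h(\lambda-\epsilon)-o(\Delta)}$, so $Nq/M\to\infty$. For two nodes, these events have covariance $p(1-p)\Pb[\mathrm{Bin}(N-2,p)=n-1]^2=O(pq^2)$. By Chebyshev's inequality, w.h.p.\ at least $M$ of them occur.
\end{IEEEproof}

We condition on this property too. Fix the integers
\[
b=\lceil32/\min\{\gamma,1-\gamma\}\rceil,\qquad a=b+20 .
\]
For a given source, a route or a memory is \emph{near} if its depth is at most $k+b$, and \emph{far} if its depth exceeds $L-b$. Let $Z(s,v)$ be the least cost of a near route, the direct route included. Let $X(s,v)$ be the least cost of a far route, or $\infty$ if there is none.

For $t\in I$, every route has $t-\gamma d(s,u)\ge R-15\ge a$. So for any family of routes from $s$,
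\begin{equation}
\label{eq:grow}
\{v\text{ reached at cost}\le t\}=B_a\big(\{v\text{ reached at cost}\le t-a\}\big).
\end{equation}
Moreover, by~\eqref{eq:volume} and properties~1 and~2, every $U\subseteq V$ satisfies
\begin{equation}
\label{eq:poisson}
\Pb_v[v\notin B_a(U)]=\exp(-\Delta^a|U|/N)+o(1).
\end{equation}
It is therefore enough to count nodes $a$ steps early, when the neighborhoods barely overlap.

Call $\mathcal P\subseteq V$ \emph{representative} if
\[
|B_j(A)\cap\mathcal P|=(1+o(1))\,|\mathcal P|\,\phi(w(A)\Delta^j/N)
\]
uniformly over $1\le|A|\le\Delta^{b+2}$ and integers $j\in[L-b-1,L+5]$. The set $V$ is representative by~\eqref{eq:volume}. If $\log_\Delta K\to\infty$, then w.h.p.\ so is $\cS$. Indeed, there are at most $\exp(2\Delta^{b+3})$ pairs $(A,j)$, and each count deviates from its mean by a fraction $1/\Delta$ with probability at most $2\exp(-K\Delta^{-b-3}/C)$.

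Below, $o_P(1)$ denotes a term that tends to zero in probability, and $\Lambda(t)=\sum_{\mu\in\cM}H_{w(\mu)}(t)$.

\begin{lemma}
\label{lem:far}
Suppose that $\log_\Delta M\to\infty$ and that $s$ is uniform on a representative set. Uniformly over placements, over $t\in I$ and over sets $U_s\subseteq V$,
\begin{equation}
\label{eq:factor}
\Pb_v[v\notin B_a(U_s),\,X(s,v)>t]\ \ge\ \Pb_v[v\notin B_a(U_s)]\,e^{-\Lambda(t)}-o_P(1).
\end{equation}
Equality holds up to $o_P(1)$ under two further conditions:
\begin{itemize}
\item[(i)] $U_s\subseteq B_{L+6-a}(s)$;
\item[(ii)] the far memories of $s$ lie in a random set $\cM'$ of size $O(M)$, conditionally on which $s$ takes each value with probability $O(1/N)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
\emph{Depths of the memories.} For an integer $j$, let
\[
z_j=w(\cM\cap B_j(s)),\qquad \zeta_j=\sum_{\mu\in\cM}w(\mu)\Pb[J_{w(\mu)}\le j].
\]
We claim that $z_j=(1+o_P(1))\zeta_j$ for $L-b-1\le j\le L+5$. Representativeness gives $\E_sz_j\sim\zeta_j$. By passing to subsequences, we may assume that $x=\Delta^j/N$ is either bounded away from $0$ or tends to $0$.

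In the first case, apply representativeness to two-element sets. It shows that the events $\{s\notin B_j(\mu)\}$ have pairwise covariances $o(1)$. So $z_j$ has variance $o(M^2)$, while $\zeta_j$ has order $M$.

In the second case, $\zeta_j\sim x\sum_\mu w(\mu)^2\to\infty$. Form a set $A$ by keeping each memory $\mu$ independently with probability $1-e^{-w(\mu)/\zeta_j}$. Then $w(A)$ has mean $(1+o(1))/x$ and variance $O(1/x)$. So $xw(A)\to1$ in probability, and w.h.p.\ $1\le|A|\le\Delta^{b+2}$. Representativeness gives
\[
\E_s\,e^{-z_j/\zeta_j}=\Pb[s\notin B_j(A)]\to e^{-1}.
\]
The function $e^{-y}-e^{-1}(2-y)$ is nonnegative, and is bounded away from $0$ outside any neighborhood of $y=1$. Its mean at $y=z_j/\zeta_j$ tends to $0$. This proves the claim.

\emph{Total volume.} Let $W_s=\{v:X(s,v)\le t-a\}$ and $i_j=\lfloor t-\gamma j\rfloor-a$. Then $W_s$ is the union of the balls $B_{i_j}(\mu)$ over the memories $\mu$ of depth $j\in(L-b,L+5]$. For these $j$ we have $1\le i_j\le R-10$, so $|B_{i_j}(\mu)|\sim w(\mu)\Delta^{i_j}$. The sizes of the balls thus add up to $(1+o(1))\sum_j\Delta^{i_j}(z_j-z_{j-1})$, a sum of boundedly many terms. On the other hand, by definition,
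\begin{equation}
\label{eq:Lambda}
N\Delta^{-a}\Lambda(t)=\sum_{j\ge0}\Delta^{i_j}(\zeta_j-\zeta_{j-1})\ \ge\ \max_j\Delta^{i_j}\zeta_j .
\end{equation}
The terms with $j\le L-b$ contribute $O(\Delta^{10-(1-\gamma)b})$ to $\Lambda(t)$. Those with $j>L+5$ contribute $O(\Delta^{10}e^{-c_1\Delta^4})$. Both are $o(1)$. By the claim and the inequality in~\eqref{eq:Lambda}, the sizes of the balls add up to
\begin{equation}
\label{eq:W}
N\Delta^{-a}\big((1+o_P(1))\Lambda(t)+o(1)\big).
\end{equation}

\emph{Overlaps.} Assign each node to a nearest memory, and let $V_\mu$ be the cell of $\mu$. The sets $B_i(\mu)\cap V_\mu$ partition $B_i(\cM)$. For $1\le i\le R-10$, \eqref{eq:volume} gives $|B_i(\cM)|\sim w(\cM)\Delta^i\sim\sum_\mu|B_i(\mu)|$. Hence
\[
\sum_\mu|B_i(\mu)\setminus V_\mu|=o(M\Delta^i).
\]
Trim each ball of $W_s$ to its own cell, which makes the balls disjoint. Since $\Pb_s[d(s,\mu)\le j]=O(\zeta_j/M)$, the expected loss is $\sum_jo(\zeta_j\Delta^{i_j})$. This is $o(N\Delta^{-a}\Lambda(t))$ by~\eqref{eq:Lambda}. So $|W_s|$ also equals~\eqref{eq:W}, and $\exp(-\Delta^a|W_s|/N)=e^{-\Lambda(t)}+o_P(1)$.

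\emph{Conclusion.} By~\eqref{eq:grow} and~\eqref{eq:poisson}, the left side of~\eqref{eq:factor} is $\exp(-\Delta^a|U_s\cup W_s|/N)+o(1)$. Now $|U_s\cup W_s|\le|U_s|+|W_s|$ gives~\eqref{eq:factor}. Under (i) and (ii), $W_s$ lies in $B_{R-10}(\cM')$, which has $O(N\Delta^{-10})$ nodes. Given $\cM'$, each of them belongs to $B_{L+6-a}(s)$ with probability $O(\Delta^{6-a})$. So $\E|U_s\cap W_s|=O(N\Delta^{-a-4})$, which gives equality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fine}(a)]
Let $s$ be uniform on $V$ and independent of $\cM$. We claim that, uniformly over integers $j\in[a,L+5]$ and real $t\le L+5$,
\begin{equation}
\label{eq:joint}
\Pb_v[d(s,v)>j,\ \bar X(s,v)>t]=\Pb[J_1>j]\,Q_M(t)+o_P(1).
\end{equation}
W.h.p.\ $s$ is regular, and then $\Pb_v[d(s,v)>j]=\Pb[J_1>j]+o(1)$. For $t\notin I$, the claim follows from~\eqref{eq:outside} and the random case of Lemma~\ref{lem:count}.

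If $t\in I$, then $\tau\le L+15$, so $\log_\Delta M\ge\gamma L-15\to\infty$. Lemma~\ref{lem:count} with $y=L-b$ lets us replace $\bar X$ by $X$. W.h.p.\ all but $o(M)$ memories are regular, so $\Lambda(t)\sim MH_1(t)$ by~\eqref{eq:Hmono}. The equality case of Lemma~\ref{lem:far}, with $U_s=B_{j-a}(s)$ and $\cM'=\cM$, now gives~\eqref{eq:joint}.

The error in~\eqref{eq:joint} is bounded, so its absolute value has mean $o(1)$. This persists when we average over the sources, each of which is uniform on $V$, and when we integrate over a range of $t$ of bounded length. Take $j=\lfloor t\rfloor$ and integrate from $\min\{L,\tau\}-10$ to $\min\{L+5,\tau+10\}$. To the left of this range, both integrands differ from $1$ by $o_P(1)$ in integral, by~\eqref{eq:randlow}, \eqref{eq:J} and~\eqref{eq:outside}. To the right, both have integral $o(1)$, by the diameter bound, \eqref{eq:J} and~\eqref{eq:outside}. This proves the formula for $\cF$.

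A pair at distance $j$ fails to benefit exactly when $\bar X\ge j$. As $t\uparrow j$, we have $\lfloor t-\gamma J_1\rfloor\to j-1-\lfloor\gamma J_1\rfloor$, so $Q_M(t)\to\exp(-M\beta\Delta^{j-1}/N)$. Subtract~\eqref{eq:joint} at $j$ from~\eqref{eq:joint} at $j-1$, let $t\uparrow j$, and sum over $|j-L|\le5$. The other distances have total probability $o(1)$. This gives~\eqref{eq:window}.
\end{IEEEproof}

For part (b) we must show that no arrangement of near memories beats equal clusters. Competition from far routes turns their cost into a concave function of $Z$, so we prove this for all such functions.

\begin{lemma}
\label{lem:near}
W.h.p.\ the following holds for every placement. If it has $T$ regular memories, then there is an integer $T'\in[T,M]$ with $T'-T=o(M)$ such that, for every nondecreasing concave $1$-Lipschitz function $\psi$,
\[
\E_{s,v}\,\psi(Z)\ge\E\,\psi(Y_{1+T'/K})-o(1).
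\]
\end{lemma}
\begin{IEEEproof}
\emph{The budget.} Call a pair $(s,\mu)$ exceptional if $\mu$ is near $s$ and is either irregular or near a second source. We show that w.h.p.\ every placement has $o(K+M)$ exceptional pairs. If $K\ge M\Delta^{b+1}$, there are at most $CM\Delta^{k+b}=o(K)$ near pairs altogether. Otherwise, bound the count by letting $\mu$ range over all of $V$, which removes the dependence on the placement. Since $K\Delta^k=K+M$, the mean of this larger count is at most
\[
C(K+M)\Big(\Delta^be^{-\Delta^{1/3}}+\Delta^{2b}\,\frac{K+M}N\Big).
\]
This is $o(K+M)$, because $(K+M)/N\le2\Delta^{b+1-R}$.

Let $s$ have $q_s$ exceptional and $n_s$ other near memories, so that $\sum_sn_s\le T$. Put $\ell_s=1+n_s+\lceil c_2\rceil q_s$. Let $T'=T$ if $M<K$, and $T'=\min\{M,\,T+\lceil c_2\rceil\sum_sq_s\}$ otherwise. In both cases $T'-T=o(M)$ and
\begin{equation}
\label{eq:budget}
\E_s\ell_s\le(1+o(1))(1+T'/K).
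\end{equation}

\emph{One source.} Let $D,D'$ be nonnegative integer variables with given laws. Then $\E\psi(\gamma D+(1-\gamma)D')$ is smallest under the quantile coupling, in which both are nondecreasing functions of one variable~\cite{CSS}. Indeed, after summation by parts the joint law enters only through the probabilities $\Pb[D>i,D'>j]$. Their coefficients are mixed second differences, which are nonpositive by concavity, and the quantile coupling maximizes all of these probabilities.

Let $A_s$ consist of $s$ and its near memories. Apply~\eqref{eq:split}, then the coupling inequality to $d(s,v)$ and $d(A_s,v)$, and then~\eqref{eq:law}, whose left side is the $L^1$ distance between quantile functions. This gives
\[
\E_v\psi(Z)\ge\E\,\psi\big(\gamma J_{w(s)}+(1-\gamma)J_{w(A_s)}\big)-o(1).
\]
For real $m\ge1$, put $\Psi(m)=\E\psi(\gamma J_1+(1-\gamma)J_m)$, which is nonincreasing. If $s$ is regular, then $w(A_s)\le(1+o(1))\ell_s$, so $\E_v\psi(Z)\ge\Psi(\ell_s)-o(1)$ by~\eqref{eq:cont}. An irregular source loses a further $O(1)$, and w.h.p.\ there are $o(K)$ of those. Hence $\E_{s,v}\psi(Z)\ge\E_s\Psi(\ell_s)-o(1)$.

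\emph{Equal shares.} The function $\Psi$ is convex. To see this, let $m$ be random with mean $\bar m$ and independent of $\xi$. Jensen's inequality gives $\Pb[J_m>j]\ge\Pb[J_{\bar m}>j]$ for all $j$. The coupling inequality and the monotonicity of $\psi$ then give $\E\Psi(m)\ge\Psi(\bar m)$.

The map $x\mapsto\E\psi(Y_x)$ interpolates $\Psi$ linearly between integers. It is therefore convex and nonincreasing, and its slope is $O(1/x)$ by~\eqref{eq:cont}. Since the $\ell_s$ are integers, Jensen's inequality and~\eqref{eq:budget} finish the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fine}(b)]
We first examine $\cM_T$ for a deterministic $T$. By Lemma~\ref{lem:cluster}, the best route through $\cC_s$ costs
\[
Z_T(s,v)=\gamma d(s,v)+(1-\gamma)d(\cC_s,v).
\]
Choose $\rho$ with $B_\rho(s)\subseteq\cC_s\subseteq B_{\rho+1}(s)$. Then $B_{\rho+r}(s)\subseteq B_r(\cC_s)\subseteq B_{\rho+r+1}(s)$ for all integers $r\ge0$. The level sets of the two distances are thus nested, so the two distances are quantile-coupled.

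By~\eqref{eq:volume}, $\cC_s$ lies within distance $\log_\Delta m_s+2$ of $s$. The expected number of irregular nodes in it is therefore $O(m_s\Delta^2e^{-\Delta^{1/3}})=o(m_s)$. So w.h.p.\ all but $o(K)$ sources are regular and have $w(\cC_s)\sim m_s$. The empirical law of $m_s$ is that of the rounded value of $1+T/K$. Hence~\eqref{eq:law} and~\eqref{eq:cont} give
\begin{equation}
\label{eq:clusterlaw}
\int_0^\infty\big|\Pb_{s,v}[Z_T>t]-\Pb[Y_{1+T/K}>t]\big|\,dt=o(1).
\end{equation}
The clusters with $m_s\ge2$ have total size at most $2M$, so w.h.p.\ they contain $o(M)$ irregular nodes. At least $M-T$ memories are placed by degree. Lemma~\ref{lem:top} and~\eqref{eq:Hmono} thus give $e^{-\Lambda(t)}\le Q_T(t)+o(1)$ for $\cM_T$.

Next, for an arbitrary placement, Lemma~\ref{lem:count} with $x=k+b$ and $y=L+5$ shows that
\begin{equation}
\label{eq:early}
\Pb_{s,v}[Z>t]-\Pb_{s,v}[\hat d>t]\quad\text{is negligible for } t\le\min\{\sigma+10,\tau-10\}.
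\end{equation}
By passing to subsequences, we may assume that one of the following two cases holds for all $N$.

\emph{Case 1: $\tau>\sigma+20$.} Write $Y=Y_{1+M/K}$. By~\eqref{eq:J}, $\E(Y-\sigma-10)^+=o(1)$. Also, every $Y_{1+T/K}$ stochastically dominates $Y$. Use~\eqref{eq:early} and Lemma~\ref{lem:near} with $\psi(y)=\min\{y,\sigma+10\}$. They give $\cF(\cM)\ge\E Y-o(1)$ for every placement. Conversely, \eqref{eq:clusterlaw} gives $\cF(\cM_M)\le\E Y+o(1)$. Finally, $\Phi(M)\le\E Y$, and $\Phi(T)\ge\E Y-o(1)$ for all $T$ by~\eqref{eq:outside}. So $\cF^*=\E Y+o(1)=\min_T\Phi(T)+o(1)$.

\emph{Case 2: $\tau\le\sigma+20$.} Since $\sigma\le L$ and $k\ge L-R-\log_\Delta K$, we have
\begin{equation}
\label{eq:large}
\log_\Delta M\ge\gamma L-20\to\infty,\qquad(1-\gamma)\log_\Delta K\ge\gamma R-20\to\infty .
\end{equation}
So $\cS$ is w.h.p.\ representative, and Lemma~\ref{lem:far} applies to all placements at once.

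For the lower bound, take a placement with $T$ regular memories, and let $T'$ be as in Lemma~\ref{lem:near}. Lemma~\ref{lem:top} and~\eqref{eq:Hmono} give $\Lambda\le(1+o(1))(T'H_1+(M-T')H_\lambda)$, so $e^{-\Lambda}\ge Q_{T'}-o(1)$. For $t\in I$, Lemma~\ref{lem:count} shows that routes of depth in $(k+b,L-b]$ serve a fraction
\[
O\big(\Delta^{10-(1-\gamma)b}+\Delta^{31-\gamma b}\big)=o(1)
\]
of the pairs. Apply~\eqref{eq:factor} with $U_s=\{v:Z(s,v)\le t-a\}$, and use~\eqref{eq:grow}. We obtain
\[
\Pb_{s,v}[\hat d>t]\ge\Pb_{s,v}[Z>t]\,Q_{T'}(t)-o(1)\qquad(t\in I).
\]
Outside $I$ we use~\eqref{eq:early} and~\eqref{eq:outside}. Altogether, $\cF(\cM)\ge\E_{s,v}\psi(Z)-o(1)$ with $\psi(y)=\int_0^yQ_{T'}(t)\,dt$. This $\psi$ is nondecreasing, concave and $1$-Lipschitz, so Lemma~\ref{lem:near} gives $\cF(\cM)\ge\Phi(T')-o(1)$.

For the upper bound, let $T$ minimize $\Phi$, use the placement $\cM_T$, and let $t\in I$. We show that
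\begin{equation}
\label{eq:achieve}
\Pb_v[\hat d>t]\le\Pb_v[Z_T>t]\,Q_T(t)+o_P(1).
\end{equation}
For a source with $t\ge L+5-(1-\gamma)\rho$, we have $Z_T\le t$ for all $v$, and there is nothing to prove. For any other source, let $U_s=\{v:Z_T(s,v)\le t-a\}$. It satisfies condition (i) of Lemma~\ref{lem:far}, because $Z_T\ge d(s,v)-(1-\gamma)(\rho+1)$.

To check (ii), note that $\cC_s$ contains no far memory, since $R\to\infty$. So we may let $\cM'$ consist of the $M$ nodes of highest degree and the clusters of the other sources $s'$ with $m_{s'}\ge2$. There are at most $M$ such sources. Given their locations and the index of $s$, the node $s$ is uniform on at least $N-M$ nodes. Thus (ii) holds, and the equality case of Lemma~\ref{lem:far} gives~\eqref{eq:achieve}.

The error in~\eqref{eq:achieve} is bounded, so we may average over $s$ and integrate over $I$. To the left of $I$ we use $\hat d\le Z_T$. With~\eqref{eq:outside} and~\eqref{eq:clusterlaw}, we conclude that w.h.p.\ $\cF(\cM_T)\le\Phi(T)+o(1)$.

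For $K=1$, \eqref{eq:large} rules out Case~2. So $\cF^*=\gamma\E J_1+(1-\gamma)\E J_{M+1}+o(1)$, which is~\eqref{eq:single}.
\end{IEEEproof}

Theorem~\ref{thm:fine} does not cover $M$ within a fixed power of $\Delta$ of $N$. In that range we have only the $O(1)$ accuracy of Theorem~\ref{thm:coarse}.

\section{Numerical Results}
\label{sec:numerical}
We illustrate the results with $g=1.25$, the value used in~\cite{SBF11}. Table~\ref{tab:gain} evaluates the limits in~\eqref{eq:gain}; its entries are asymptotic values and not simulations. For one source, $N^{0.5}$ well-placed memories give the same limiting gain as $N^{0.9}$ random ones. At $M=N^{0.8}$, where the gain of random placement still tends to $1$, the best placement reaches $1.19$.

\begin{table}[h]
\centering
\caption{Limiting network-wide gain for $g=1.25$.}
\label{tab:gain}
\begin{tabular}{l|ccccc}
$\log_NM$ & 0.2 & 0.5 & 0.8 & 0.9 & 0.95\\ \hline
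Random placement, any $K$ & 1 & 1 & 1 & 1.111 & 1.176\\
Best placement, $K=\sqrt N$ & 1 & 1 & 1.064 & 1.111 & 1.176\\
Best placement, $K=1$ & 1.042 & 1.111 & 1.190 & 1.220 & 1.235
\end{tabular}
\end{table}

Formula~\eqref{eq:window} describes the threshold of random placement itself. If $L$ stays bounded away from the integers, then $J_1=\lceil L\rceil$ with probability $1-o(1)$. The fraction of pairs that benefit is then
\[
1-e^{-M/M_c}+o(1),\qquad M_c=N\Delta^{1-\lceil L\rceil}/\beta=N^{1/g}\Delta^{O(1)} .
\]
In this case the transition, located in~\cite{SBF11} to within a factor $N^{\pm\epsilon}$, takes place at constant multiples of $M_c$.

\end{document}
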